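\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RLF}{R_{\mathsf{LF}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Asymmetric Likelihood-Free Hypothesis Testing:\\ A Short Proof Without Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In likelihood-free hypothesis testing (LFHT), a tester receives $s_P,s_Q,s_D$ samples from unknown distributions $P,Q,D$ on $[n]$, where $\tv(P,Q)\geq\eps$ and $D\in\{P,Q\}$, and must say which reference equals $D$. Kumar, Pote, and Scarlett determined the budgets for which this is possible, up to logarithmic factors. We give a short, self-contained proof of their theorem that also removes the logarithmic factors. One bilinear statistic gives the upper bound in every regime, and one application of the chain rule for KL divergence gives all three necessary conditions. The proof uses no Poissonization, no tail bound other than Markov's inequality, and no earlier result on distribution testing.
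\end{abstract}

\section{Introduction}\label{sec:intro}

When two competing models are available only as simulators, choosing between them means comparing observed data with simulated data. Likelihood-free hypothesis testing (LFHT)~\citep{GP24} formalizes this task. There are two unknown reference distributions $P,Q$ on $[n]=\{1,\ldots,n\}$ with $\tv(P,Q)\geq\eps$, and a target $D$ equal to one of them. From $s_P$, $s_Q$, and $s_D$ independent samples of the three distributions, a tester must decide between $D=P$ and $D=Q$ with error probability at most $1/3$.

\citet{KPS26} characterized the feasible triples $(s_P,s_Q,s_D)$ up to a factor of $O(\log n)$. Their proof, which is the only one we know of, divides the parameters into regimes. Several regimes are settled by importing two testers~\citep{DK16,GP24} and lower bounds from three papers~\citep{BV15,GP24,KPS25}. In what remains, the upper bound analyzes a Poissonized quadratic statistic on an enlarged domain, and the lower bound expands a $\chi^2$-divergence between mixtures of six-dimensional Poisson vectors.

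In this paper, we prove the whole characterization from first principles, with one test and one hard construction. The argument replaces both the imported results and the two Poisson calculations, and it is tight up to absolute constants. For example, when $\eps$ is constant, $s_P=n$, and $s_Q=n^{3/4}$, the number of target samples needed is $\Theta(n^{1/4})$, where the earlier answer was $\widetilde\Theta(n^{1/4})$.

\section{Preliminaries and Background}\label{sec:setup}

Following \citet{KPS26}, we write $\RLF(\eps)$ for the set of triples of nonnegative integers $(s_P,s_Q,s_D)$ for which a tester as in Section~\ref{sec:intro} exists. We name the references so that $s_P\geq s_Q$, and define
\begin{align}\label{eq:alpha}
m:=\min\bigl\{n,\max\{s_P,s_D\}\bigr\},\qquad
\alpha:=\frac nm=\max\left\{1,\frac{n}{\max\{s_P,s_D\}}\right\}.
\end{align}
Distributions are viewed as vectors, with entries $P_i$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

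We use three textbook facts about KL divergence, measured in nats: the chain rule, Pinsker's inequality $\KL\geq2\,\tv^2$, and the bound $\KL\leq\chi^2$. The last is needed only in the following form: a $\{\pm1\}$-valued variable with mean $z$ has KL divergence at most $z^2$ from a fair sign.

\subsection{Related Work}

\paragraph{LFHT.}
The problem goes back to \citet{Z88} and \citet{G89} for fixed alphabets, and to \citet{KWTV13} and \citet{HM12} for growing ones. For $s_P=s_Q$, the feasible region was found up to logarithms by \citet{GP24}. \citet{GHP23} closed the gap in that case by combining a classifier-based test with closeness testing. The region for $s_P\neq s_Q$ was discovered by \citet{KPS26}, who also apply it to clustering. We do not revisit that application.

\paragraph{Test statistics.}
Our statistic estimates a difference of squared $\ell_2$ distances, as in \citet{KWTV13} and \citet{GP24}. It relies on the flattening idea of \citet{DK16}, implemented by weights and with fixed sample sizes as in \citet{CDKS18} and \citet{KBW22}. Weighted products of two independent empirical differences appear in the closeness tester of \citet{LCS22}. From \citet{KPS26} we take the ideas of flattening with both references, and of letting the better-sampled one control the variance due to the other.

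\paragraph{Lower bound techniques.}
Hiding light elements among heavy ones originates with \citet{BFRSW00}; see also \citet{CDVV14} and, for LFHT, \citet{GHP23}. \citet{KPS26} combine this device with the paired perturbations of \citet{P08}. Our construction is theirs, modified to have a fixed number of heavy pairs. Bounding a testing divergence through the chain rule and posterior means of hidden signs is a method from testing under information constraints~\citep{ACLST22}; see also \citet{DGKR19}. Our addition is a direct Bayes-rule estimate of how much the heavy pairs shrink these posterior means.

\section{Main Result}\label{sec:main}

We prove the following form of \citet[Theorem~1]{KPS26}, in which a constant replaces the polylogarithmic factor.

\begin{theorem}\label{thm:main}
There is an absolute constant $C\in\mathbb N$ such that the following holds for all $n\geq4$, $\eps\in(0,1/8]$, and budgets with $s_P\geq s_Q$. Consider the conditions
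\begin{align}\label{eq:region}
s_D\geq\frac1{\eps^2},\qquad
s_P\geq\frac{\sqrt{n\alpha}}{\eps^2},\qquad
s_D(s_Q+s_D)\geq\frac{n\alpha}{\eps^4}.
\end{align}
\begin{itemize}
\item[(a)] If $(s_P,s_Q,s_D)$ satisfies \eqref{eq:region}, then $(Cs_P,Cs_Q,Cs_D)\in\RLF(\eps)$.
\item[(b)] If $(s_P,s_Q,s_D)\in\RLF(\eps)$, then $(Cs_P,Cs_Q,Cs_D)$ satisfies \eqref{eq:region}.
\end{itemize}
\end{theorem}

Since $n\alpha=n^2/m$, we can work with the equivalent conditions
\begin{align}\label{eq:region-m}
s_D\geq\frac1{\eps^2},\qquad
m\,s_P^2\geq\frac{n^2}{\eps^4},\qquad
m\,s_D(s_Q+s_D)\geq\frac{n^2}{\eps^4}.
\end{align}
Increasing the budgets never decreases $m$.

\subsection{Proof Ideas}

For the upper bound, we solve a slightly more general problem, in which $P$ and $Q$ need not be far apart when $D=P$. This lets one source play two roles, so that every ordering of the budgets is handled by the same test. The logarithm in the earlier analysis comes from requiring all $n$ elements to be flattened well simultaneously. We use only the second moment of each flattening weight, together with one application of Markov's inequality to the signal.

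For the lower bound, each sample consists of a location and a sign, and the sign may be biased in a direction hidden at that location. We reveal all locations, and then the signs one at a time. A biased sign contributes to the divergence only insofar as the hidden direction can be predicted from the past. Each earlier biased sample at the same location contributes $O(\eps^4m^2/n^2)$, and two samples share a location with probability $O(1/m)$. Hence the $t$-th biased sample contributes $O(t\eps^4m/n^2)$. Summing over two ranges of $t$ gives the last two conditions in \eqref{eq:region-m}, and the trivial bound $O(\eps^2)$ per sample gives the first.

\section{Upper Bound}\label{sec:ub}

This section proves Theorem~\ref{thm:main}(a). The more general problem is to test, for a triple $(P,Q,D)$ of distributions on $[n]$,
\begin{align*}
H_0:\ D=P\ \text{(with $Q$ arbitrary)}
\qquad\text{against}\qquad
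H_1:\ D=Q\ \text{and}\ \tv(P,Q)\geq\eps.
\end{align*}

\begin{proposition}\label{prop:test}
Let $C_0=10^6$. Suppose that positive integers $u\leq v$ and $m\leq n$ satisfy
\begin{align}\label{eq:uvm}
k:=\min\{v,n\}\leq m,\qquad u\geq\frac{C_0}{\eps^2},\qquad muv\geq\frac{C_0n^2}{\eps^4}.
\end{align}
Then Algorithm~\ref{alg:test} distinguishes $H_0$ from $H_1$ with error probability at most $1/3$. It draws $m+v+u$, $k+v+u$, and $u$ samples from its three inputs, respectively.
\end{proposition}

To deduce the upper bound, take a triple satisfying \eqref{eq:region-m}, multiply it by $C_0$, and call the result $(s_P,s_Q,s_D)$. For these new budgets, define $m$ by \eqref{eq:alpha} and let
\[
u:=\min\{s_P,s_D\},\qquad v:=\max\{u,s_Q\}.
\]
The first condition in \eqref{eq:uvm} holds because $v\leq s_P$. The second holds because $s_D\geq C_0/\eps^2$ and $s_P\geq C_0\sqrt n/\eps^2$. The third holds because $uv=s_P^2$ when $s_P<s_D$, and $uv\geq s_D(s_Q+s_D)/2$ otherwise, while the scaling multiplied these products by $C_0^2$. We run the algorithm on the following inputs, using fresh samples when a source is repeated.
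\begin{center}
\begin{tabular}{lccc}
\toprule
Order of budgets & Inputs & $(u,v)$ & Bound on samples from $(P,Q,D)$\\
\midrule
$s_D\leq s_Q\leq s_P$ & $(P,Q,D)$ & $(s_D,s_Q)$ & $(3s_P,\,3s_Q,\,s_D)$\\
$s_Q<s_D\leq s_P$ & $(P,D,D)$ & $(s_D,s_D)$ & $(3s_P,\,0,\,4s_D)$\\
$s_Q\leq s_P<s_D$ & $(D,P,P)$ & $(s_P,s_P)$ & $(4s_P,\,0,\,3s_D)$\\
\bottomrule
\end{tabular}
\end{center}
In every row, the input triple satisfies $H_0$ if $D=P$ and $H_1$ if $D=Q$. This gives part~(a) for any $C\geq4C_0$. The rest of the section proves Proposition~\ref{prop:test}.

\subsection{The Algorithm}

Write $\eta:=\eps^2/n$ and $\delta:=P-Q$. Algorithm~\ref{alg:test} takes a weighted inner product of independent estimates of $P-Q$ and $P+Q-2D$. The second of these vectors is $-\delta$ under $H_0$ and $\delta$ under $H_1$.

\begin{algorithm}[ht]
\caption{A weighted bilinear test}\label{alg:test}
\DontPrintSemicolon
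\KwIn{Sample access to $(P,Q,D)$, and integers $u,v,m,k$ as in Proposition~\ref{prop:test}.}
Pool $m$ samples from $P$ and $k$ from $Q$. Let $N_i$ count the occurrences of $i$, and set $W_i\gets1/(1+N_i)$.\;
Form empirical distributions $\hat P,\hat Q$ from $v$ fresh samples each, and set $A\gets\hat P-\hat Q$.\;
Form empirical distributions $\hat P',\hat Q',\hat D'$ from $u$ fresh samples each, and set $B\gets\hat P'+\hat Q'-2\hat D'$.\;
$T\gets\sum_{i=1}^nW_iA_iB_i$\;
\Return $H_1$ if $T>\eta/2$, and $H_0$ otherwise.\;
\end{algorithm}

\subsubsection{Flattening Weights}

We compare the random weights, and the signal they produce, with deterministic counterparts:
\begin{align*}
w_i:=\frac1{1+\E[N_i]}=\frac1{1+mP_i+kQ_i},\qquad
\Delta:=\sum_iW_i\delta_i^2,\qquad
\bar\Delta:=\sum_iw_i\delta_i^2.
\end{align*}

\begin{restatable}{lemma}{lemweights}\label{lem:weights}
The weights satisfy \textup{(i)} $\E[W_i^2]\leq6w_i^2$ for every $i$, \textup{(ii)} $\Pr[\Delta<\bar\Delta/6]\leq1/6$, and \textup{(iii)} $\Delta\geq\eta$ always under $H_1$.
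\end{restatable}

This lemma and the next are proved in Appendix~\ref{app:ub}.

\subsubsection{Mean, Variance, and Error Probability}

Since $W$, $A$, and $B$ are independent, $\E[T\mid W]$ equals $-\Delta$ under $H_0$ and $\Delta$ under $H_1$. Let $Z:=T-\E[T\mid W]$.

\begin{restatable}{lemma}{lemvariance}\label{lem:variance}
Under either hypothesis, $\displaystyle\E[Z^2]\leq144\left(\frac{\bar\Delta}{uk}+\frac1{muv}\right)$.
\end{restatable}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
The last condition in \eqref{eq:uvm} reads $muv\geq C_0/\eta^2$. We also have $uk\geq C_0/\eta$. Indeed, if $k=n$ this is the second condition, and if $k=v$ it follows from the last one, as $m\leq n$ and $\eps\leq1$. Lemma~\ref{lem:variance} therefore gives
\[
\E[Z^2]\leq\frac{144\,\eta(\bar\Delta+\eta)}{C_0}\leq\frac{144(\bar\Delta+\eta)^2}{C_0}.
\]
An error under $H_0$ requires $Z>\Delta+\eta/2$. An error under $H_1$ requires $-Z\geq\Delta-\eta/2$, and there $\Delta\geq\eta$ by Lemma~\ref{lem:weights}(iii). Either way, $|Z|\geq(\Delta+\eta)/4$. By Lemma~\ref{lem:weights}(ii) and Markov's inequality for $Z^2$,
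\[
\Pr[\text{error}]\leq\Pr\left[\Delta<\frac{\bar\Delta}6\right]+\Pr\left[|Z|\geq\frac{\bar\Delta+\eta}{24}\right]
\leq\frac16+\frac{144\cdot24^2}{C_0}<\frac13.\qedhere
\]
\end{proof}

\section{Lower Bound}\label{sec:lb}

This section proves Theorem~\ref{thm:main}(b). Fix $(s_P,s_Q,s_D)\in\RLF(\eps)$ and let $s:=s_P+s_Q+s_D$, which is necessarily positive. It suffices to establish each inequality in \eqref{eq:region-m} up to an absolute constant.

\paragraph{Construction.}
Let
\[
\ell:=\lfloor n/4\rfloor,\qquad h:=\min\{2s,\ell\},\qquad \tau:=4\eps\leq\tfrac12.
\]
Then $\ell\geq n/8$, and $h\leq6m$ because $h\leq n$ and $s\leq3\max\{s_P,s_D\}$. Identify $[h+\ell]\times\{\pm1\}$ with a subset of $[n]$. We say that the element $(j,x)$ has \emph{location} $j$ and \emph{sign} $x$.

Draw $\theta\in\{-1,0,1\}^{h+\ell}$ uniformly among the vectors with exactly $h$ zeros. If $\theta_j=0$, call $j$ \emph{heavy} and set $\mu_j:=1/(2h)$. Otherwise, call $j$ \emph{light} and set $\mu_j:=1/(2\ell)$. Define
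\[
U(j,x):=\frac{\mu_j}2,\qquad V(j,x):=\mu_j\,\frac{1+\tau\theta_jx}2.
\]
The heavy and light locations each carry total mass $1/2$. Thus, for every $\theta$, both $U$ and $V$ are probability distributions, and $\tv(U,V)=\tau/4=\eps$.

For $0\leq a\leq s$, consider drawing $\theta$ and then $s$ independent samples $(J_1,X_1),\ldots,(J_s,X_s)$, the first $a$ from $V$ and the rest from $U$. Let $\PP_a$ be the law of these samples, averaged over $\theta$.

\begin{proposition}\label{prop:kl}
For all $0\leq a\leq b\leq s$,
\[
\KL(\PP_b\|\PP_a)\lesssim\min\left\{(b-a)\,\eps^2,\ (b^2-a^2)\,\frac{m\eps^4}{n^2}\right\}.
\]
\end{proposition}

We first deduce the three conditions. Take two instances built from $\theta$, one with correct answer $D=P$ and the other with correct answer $D=Q$. The tester errs with probability at most $1/3$ for every $\theta$, so the two averaged sample laws are at total variation distance at least $1/3$.

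\paragraph{The first and third conditions.}
Compare $(P,Q,D)=(U,V,U)$ with $(U,V,V)$. If the batches are listed in the order $Q,D,P$, the two laws are $\PP_{s_Q}$ and $\PP_{s_Q+s_D}$. Pinsker's inequality and Proposition~\ref{prop:kl} give
\[
\frac29\leq\KL(\PP_{s_Q+s_D}\|\PP_{s_Q})\lesssim\min\left\{s_D\,\eps^2,\ s_D(2s_Q+s_D)\,\frac{m\eps^4}{n^2}\right\}.
\]
Hence $s_D\gtrsim1/\eps^2$ and $m\,s_D(s_Q+s_D)\gtrsim n^2/\eps^4$.

\paragraph{The second condition.}
Compare $(U,V,U)$ with $(V,U,U)$. By the triangle inequality, one of these two sample laws is at distance at least $1/6$ from $\PP_0$. Moving its $V$-samples to the front turns that law into $\PP_b$ for some $b\in\{s_Q,s_P\}$, and the same reordering leaves $\PP_0$ unchanged. Since $b\leq s_P$,
\[
\frac1{18}\leq\KL(\PP_b\|\PP_0)\lesssim s_P^2\,\frac{m\eps^4}{n^2}.
\]
Hence $m\,s_P^2\gtrsim n^2/\eps^4$, and only Proposition~\ref{prop:kl} remains to be shown.

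\subsection{Proof of the Divergence Bound}

Write $J=(J_1,\ldots,J_s)$ and $X_{<t}=(X_1,\ldots,X_{t-1})$. All expectations refer to the experiment defining $\PP_b$. For $1\leq t\leq b$, let
\[
M_t:=\E[\theta_{J_t}\mid J,X_{<t}]
\]
be the posterior mean of the direction hidden at the $t$-th location. The next lemma, proved in Appendix~\ref{app:lb}, says that this direction is hard to predict.

\begin{restatable}{lemma}{lemposterior}\label{lem:posterior}
For $1\leq t\leq b$, we have $\E[M_t^2]\leq2(t-1)\,\tau^2h/\ell^2$.
\end{restatable}

\begin{proof}[Proof of Proposition~\ref{prop:kl}]
Apply the chain rule in the order $J,X_1,\ldots,X_s$. Since $U$ and $V$ have the same location marginal $\mu$, the law of $(J,X_1,\ldots,X_a)$ is the same under $\PP_a$ and $\PP_b$. For $t>b$, the sign $X_t$ is conditionally fair under both. For $a<t\leq b$, it is conditionally fair under $\PP_a$ and has conditional mean $\tau M_t$ under $\PP_b$. Therefore,
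\[
\KL(\PP_b\|\PP_a)\leq\tau^2\sum_{t=a+1}^b\E[M_t^2]\leq\min\left\{(b-a)\,\tau^2,\ (b^2-a^2)\,\frac{\tau^4h}{\ell^2}\right\},
\]
where the two bounds use $|M_t|\leq1$ and Lemma~\ref{lem:posterior}, respectively. Now substitute $\tau=4\eps$, $h\leq6m$, and $\ell\geq n/8$.
\end{proof}

\section{Conclusion}

We gave an elementary proof of the characterization of asymmetric LFHT due to \citet{KPS26}, and showed that it holds up to absolute constants. The different parts of the feasible region need no separate analyses. They correspond to three ways of supplying the sources to one test, and to two ways of applying one divergence bound.

\section*{AI Disclosure}
This paper, including its proofs, was written by an AI model (Claude).

\appendix

\section{Proofs for the Upper Bound}\label{app:ub}

\subsection{Flattening Weights}

\lemweights*
\begin{proof}
(i) We use a second-order version of the integral in the proof of \citet[Lemma~2.6]{DK16}. The count $N_i$ is a sum of independent indicators, so with $\lambda:=\E[N_i]$ we have $\E[(1-x)^{N_i}]\leq e^{-\lambda x}\leq e\cdot e^{-(1+\lambda)x}$ for $x\in[0,1]$. Hence
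\[
\E[W_i^2]\leq\E\left[\frac2{(N_i+1)(N_i+2)}\right]
=2\int_0^1x\,\E\bigl[(1-x)^{N_i}\bigr]\,dx
\leq2e\int_0^\infty xe^{-(1+\lambda)x}\,dx=2e\,w_i^2.
\]

(ii) We may assume that $\bar\Delta>0$. Cauchy--Schwarz gives $\bar\Delta^2\leq\Delta\cdot\sum_i(1+N_i)w_i^2\delta_i^2$. The last sum has mean $\bar\Delta$, so by Markov's inequality it is at most $6\bar\Delta$ with probability at least $5/6$. On that event, $\Delta\geq\bar\Delta/6$.

(iii) By Cauchy--Schwarz, $4\eps^2\leq\|\delta\|_1^2\leq\Delta\sum_i(1+N_i)=\Delta\,(n+m+k)\leq3n\Delta$.
\end{proof}

\subsection{Variance}

\lemvariance*
\begin{proof}
Let $\sigma:=P+Q$. If $\hat R$ is the empirical distribution of $t$ samples from $R$ and $x$ is a fixed vector, then $\langle x,\hat R\rangle$ is an average of $t$ independent terms, so its variance is at most $\frac1t\sum_iR_ix_i^2$. Since $D_i\leq\sigma_i$, this gives
\[
\Var\langle x,A\rangle\leq\frac1v\sum_i\sigma_ix_i^2,\qquad
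\Var\langle x,B\rangle\leq\frac5u\sum_i\sigma_ix_i^2.
\]
In particular, $\E[A_i^2]\leq\delta_i^2+\sigma_i/v$. Fix $W$ and apply the law of total variance with respect to $A$. As $\E[T\mid W,A]=\pm\sum_iW_i\delta_iA_i$ and $u\leq v$, we obtain
\[
\Var[T\mid W]\leq\frac5u\sum_i\sigma_iW_i^2\,\E[A_i^2]+\frac1v\sum_i\sigma_iW_i^2\delta_i^2
\leq\frac6u\sum_iW_i^2\left(\sigma_i\delta_i^2+\frac{\sigma_i^2}v\right).
\]
Now average over $W$ using Lemma~\ref{lem:weights}(i), and write $\sigma_i^2=\delta_i^2+4P_iQ_i$. The definition of $w_i$ and the condition $k\leq m$ give $w_i\leq1$, $w_i\sigma_i\leq1/k$, and $w_iP_i\leq1/m$. Therefore,
\[
\E[Z^2]\leq\frac{36}u\sum_iw_i^2\left(\sigma_i\delta_i^2+\frac{\delta_i^2}v+\frac{4P_iQ_i}v\right)
\leq\frac{36}u\left(\frac{\bar\Delta}k+\frac{\bar\Delta}v+\frac4{mv}\right).
\]
The claim follows because $k\leq v$.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:lb}

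\lemposterior*
\begin{proof}
Let $\gamma:=h/\ell\leq1$ and $j:=J_t$. Let $K$ be the number of samples before time $t$ with location $j$, and let $Y\in\{\pm1\}^K$ list their signs. These are all $V$-samples, since $t\leq b$.

Let $G$ consist of $J$ together with the values of $\theta$ at all locations that occur in $J$, except $j$. Given $G$, the signs observed at those other locations have known biases and are independent of $(\theta_j,Y)$. Hence
\[
M':=\E[\theta_j\mid G,X_{<t}]=\E[\theta_j\mid G,Y],
\]
and $\E[M_t^2]\leq\E[(M')^2]$ by Jensen's inequality. Fix a value of $G$. By symmetry, $\theta_j$ then takes each of the values $\pm1$ with the same conditional probability, which we call $\rho/2$.

\paragraph{A repeated location is rarely light.}
We claim that
\begin{align}\label{eq:rho}
\rho\leq2\gamma^K.
\end{align}
This is trivial if $h=\ell$, so suppose that $h=2s$. Say that $G$ reveals $h'$ heavy and $\ell'$ light locations, so that $h'\leq s=h/2$. Given only these coordinates of $\theta$, the prior odds of light to heavy at location $j$ are $(\ell-\ell')/(h-h')\leq2/\gamma$. The likelihood of $J$ is $\mu_{J_1}\cdots\mu_{J_s}$. All of its factors are determined by $G$, except for $r\geq K+1$ copies of $\mu_j$, so the likelihood ratio is $\gamma^r$. By Bayes' rule, $\rho\leq\rho/(1-\rho)\leq2\gamma^{r-1}\leq2\gamma^K$.

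\paragraph{The signs at one location.}
Given $G$ and $\theta_j=z$, the vector $Y$ has law $f_z(y)=\prod_{i=1}^K\frac{1+\tau zy_i}2$. A second use of Bayes' rule gives
\begin{align}\label{eq:second-moment}
\E[(M')^2\mid G]=\sum_y\frac{\frac{\rho^2}4\bigl(f_1(y)-f_{-1}(y)\bigr)^2}{(1-\rho)f_0(y)+\frac\rho2\bigl(f_1(y)+f_{-1}(y)\bigr)}.
\end{align}
If $K=0$, this sum is zero. If $K=1$, both denominators equal $1/2$, and the sum is $\rho^2\tau^2$. If $K\geq2$, we drop the term $(1-\rho)f_0$ and bound the sum by
\[
\frac\rho2\sum_y\frac{(f_1-f_{-1})^2}{f_1+f_{-1}}
\leq\rho\sum_y\left(\sqrt{f_1}-\sqrt{f_{-1}}\right)^2
=2\rho\left(1-(1-\tau^2)^{K/2}\right)\leq\rho K\tau^2.
\]
Here the first step uses $(\sqrt{f_1}+\sqrt{f_{-1}})^2\leq2(f_1+f_{-1})$, and the last is Bernoulli's inequality. In each case, \eqref{eq:rho} shows that \eqref{eq:second-moment} is at most $4\gamma^2\tau^2K$.

Finally, for every $\theta$, two samples share a location with probability $\sum_i\mu_i^2=\frac1{4h}+\frac1{4\ell}\leq\frac1{2h}$. Averaging over $G$, we conclude that
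\[
\E[M_t^2]\leq4\gamma^2\tau^2\,\E[K]\leq4\gamma^2\tau^2\cdot\frac{t-1}{2h}=\frac{2(t-1)\,\tau^2h}{\ell^2}.\qedhere
\]
\end{proof}

\end{document}
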